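# HOW FAR THE FLUCTUATIONS OF DETERMINISTIC PLUS RANDOM HAMILTONIANS CAN EXCEED THEIR UNIVERSAL VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+\varphi$, where $H_0$ is bounded and deterministic and $\varphi$ is a unitarily invariant Hermitian matrix with a regular one-cut polynomial potential $V$. We study the ratio of the large $N$ variance of a linear statistic to the Dyson–Mehta value predicted by the universal short distance correlation. For $H_0=0$ this ratio never exceeds 1. If the limiting spectrum of $H_0$ consists of $n$ levels, we construct potentials which bring it arbitrarily close to $n$, and for $n\ge32$ we prove that it cannot exceed $n$. For general $H_0$ we find its supremum to within an additive 16. For given $V$, its supremum over $H_0$ is comparable to the squared width of the spectrum of $\varphi$ divided by the variance of that spectrum. The ratio is therefore bounded for convex potentials, while for potentials of degree $d$ it can reach order $d^4$ and no more. If the eigenvalues of $\varphi$ are frozen, it is below 15 for all bounded spectra.

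## 1. Introduction

Let $H=H_0+\varphi$ be a Hermitian $N\times N$ matrix. The deterministic part $H_0$ has norm bounded in $N$, and its eigenvalue distribution tends to a measure $\mu_0$. The random part has the law
$$P(\varphi)\propto\exp[-N\,{\rm Tr}\,V(\varphi)].$$
Throughout, $V$ is a *regular one-cut* polynomial. This means that the limiting eigenvalue distribution of $\varphi$ is
$$d\mu_1(x)=\frac1{2\pi}M(x)\sqrt{4a^2-x^2}\,dx,\tag{1.1}$$
where the polynomial $M$ is positive on $[-2a,2a]$, and that $V(x)-2\int\log|x-t|\,d\mu_1(t)$ is strictly larger off this interval than on it. Centering the interval is only a shift of the energy. We write $s^2$ for the variance of $\mu_1$.

Let $G_0,G_1,G$ be the limiting one-point Green's functions of $H_0,\varphi,H$, so that $G_j(z)=\int d\mu_j(t)/(z-t)$. The connected two-point Green's function is
$$C(z,w)=\sum_{j,k\ge1}z^{-j-1}w^{-k-1}\lim_{N\to\infty}\langle{\rm Tr}H^j\,{\rm Tr}H^k\rangle_c .$$

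Brézin, Hikami and Zee [1] found a compact form of $C$ for Gaussian $\varphi$, and also to first order in a quartic coupling. They deduced that the smoothed level correlation behaves at short distance as
$$\rho_{2c}(x,y)\simeq-\frac1{2\pi^2N^2(x-y)^2}\tag{1.2}$$
for every $H_0$. They suggested that this holds for every $V$, and related it to the universal fluctuations of mesoscopic physics. The variance which (1.2) assigns to ${\rm Tr}f(H)$ is that of Dyson and Mehta [2, 3],
$$D(f)=\frac1{4\pi^2}\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .$$

We ask how far this independence of $H_0$ and $V$ can be made uniform. Put
$${\rm var}(f)=\lim_{N\to\infty}{\rm Var}\,{\rm Tr}f(H),\qquad \Lambda(\mu_0,V)=\sup_f\frac{{\rm var}(f)}{D(f)} .\tag{1.3}$$
The supremum is over non-zero real $f\in C_c^\infty(\mathbb R)$ which are polynomial near a large interval $J$ containing the spectrum. It does not depend on $J$ (Appendix A). The limit $N\to\infty$ is always taken first.

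For $H_0=0$ the function $C$ depends on $V$ only through $a$ [4, 5], and $\Lambda=1$ for every $V$. For non-zero $H_0$, second order freeness [6, 7] determines $C$ exactly. The law (1.2) has been proved on mesoscopic scales at regular bulk points, for deformed Wigner matrices [8] and for randomly rotated matrices of given spectrum [9]. The variances which replace $D$ near edges and cusps of Wigner-type spectra are known as well [10]. These results fix the limiting spectra and then shrink the energy window. The estimates known to us which hold for arbitrary spectra come from the Poincaré inequality [11, 12]. They involve $\|f'\|_\infty$, and give no bound on $\Lambda$.

To state the results, let $\mathbb C_+$ be the upper half-plane. For an analytic map $q$ of $\mathbb C_+$ into itself, let $\mathcal N_q(\omega)$ be the number of distinct solutions of $q(z)=\omega$. With $F_0=1/G_0$, define the *effective number of levels*
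$$\nu=\sup_g\frac{\int_{\mathbb C_+}\mathcal N_{F_0}|g|^2\,dA}{\int_{\mathbb C_+}|g|^2\,dA}\in[1,\infty],\tag{1.4}$$
where $g$ is analytic and square integrable, and $dA$ is area. If $\mu_0$ consists of $n$ atoms, $F_0$ is rational of degree $n$ and preserves each half-plane. In that case $\nu=n$.

**Theorem 1.** *For every compactly supported $\mu_0$, the supremum over regular one-cut polynomials satisfies*
$$\nu\le\sup_V\Lambda(\mu_0,V)\le\nu+16 .$$
*If $\mu_0$ consists of $n\ge32$ atoms, with any positions and weights, then*
$$\sup_V\Lambda(\mu_0,V)=n .$$
*Some restriction on $n$ is needed: for $\mu_0=\frac12(\delta_1+\delta_{-1})$ the supremum is at least $33/16$.*

**Theorem 2.** *There is an absolute constant $C_*$ such that, for every regular one-cut polynomial $V$,*
$$\frac{a^2}{s^2}\le\sup_{\mu_0}\Lambda(\mu_0,V)\le C_*\frac{a^2}{s^2}.$$

**Corollary 3.** *The supremum of $\Lambda$ over all $\mu_0$ and all regular one-cut $V$ of degree at most $d$ lies between two positive absolute multiples of $d^4$. For even potentials $d^4$ is replaced by $d^2$. For convex potentials $\Lambda\le\frac32C_*$ in every degree.*

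**Theorem 4.** *Let $\varphi=WBW^*$ instead, with $W$ Haar unitary and $B$ deterministic, bounded in $N$, with limiting distribution $\mu_1$. Then $\Lambda\le8+2\pi^2/3<15$ for all $\mu_0,\mu_1$. No constant below 2 is possible.*

We first recall the formula for $C$ and turn (1.3) into a comparison of kernels. Next we construct the examples. The upper bounds follow, first with the eigenvalues of $\varphi$ frozen, then for given $H_0$, and finally for given $V$.

A heuristic argument explains the factor $n$. Suppose that almost all eigenvalues of $\varphi$ lie near zero, and that a small fraction is spread over $[-2a,2a]$. Each of these rare eigenvalues $t$ acts as a rank one perturbation, and creates a level at each of the $n$ solutions of $G_0(x)=1/t$. This multiplication of an isolated spike is known from ref. [13]. Now the fluctuations of the eigenvalues of $\varphi$ do not decrease with their density, precisely because they are universal. So $H$ should contain $n$ synchronized copies of one fluctuating spectrum. Their variances add up to $n^2$, whereas (1.2) counts only $n$.

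## 2. The two-point Green's function

We write $[q](z,w)=(q(z)-q(w))/(z-w)$, $F_j=1/G_j$ and $F=1/G$. Functions on $\mathbb C_+$ are extended by $q(\bar z)=\overline{q(z)}$. Three known results are used.

(i) *Subordination* [14]. There are analytic maps $u,v$ of $\mathbb C_+$, with ${\rm Im}\,u,{\rm Im}\,v\ge{\rm Im}\,z$ and convergent expansions $z+O(1)$ at infinity, such that
$$F=F_0(u)=F_1(v)=u+v-z .\tag{2.1}$$
Here $u$ is the function $z-\Sigma(z)$ of ref. [1].

(ii) *One-cut universality* [4, 5]. The cumulants of order three or more of the traces ${\rm Tr}\,\varphi^j$ tend to zero, and the two-point function of $\varphi$ is
$$C_1(z,w)=-\partial_z\partial_w\log\big(1-\xi(z)\xi(w)\big),\qquad \xi(z)=\frac{z-\sqrt{z^2-4a^2}}{2a}.\tag{2.2}$$
The probability of an eigenvalue outside a given neighbourhood of $[-2a,2a]$ is exponentially small in $N$.

(iii) *Second order freeness* ([6]; [7], Theorems 2.8 and 2.11). For each of $H_0,\varphi,H$, define a series $R$ from its Green's functions by
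$$C(z,w)=G'(z)G'(w)R(G(z),G(w))+\partial_z\partial_w\log[G].$$
The limits defining $C$ exist for $H$, and $R=R_0+R_1$.

We substitute $u$ in the relation for $H_0$, whose two-point function vanishes, and $v$ in the relation for $\varphi$. Since $\partial_z\partial_w\log[G]=\partial_z\partial_w\log[F]$, we obtain $C=C^{\rm rot}+C^{\rm eig}$ with
$$C^{\rm rot}=\partial_z\partial_w\log\frac{[u][v]}{[F]},\qquad 
C^{\rm eig}=v'(z)v'(w)\,C_1(v(z),v(w)).\tag{2.3}$$
The first term comes from the random rotation and the second from the eigenvalues of $\varphi$. In the setting of Theorem 4 only the first is present [11].

Each $F_j$ has a Nevanlinna representation
$$F_j(\omega)=\omega-\int t\,d\mu_j(t)-\int\frac{d\sigma_j(t)}{\omega-t}.$$
The positive measure $\sigma_j$ lives on the convex hull of the support of $\mu_j$, and its mass is the variance of $\mu_j$. Put
$$k_j(\omega,\omega')=\int\frac{d\sigma_j(t)}{(\omega-t)(\omega'-t)},\qquad\kappa_j(\omega)=k_j(\omega,\bar\omega).$$
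Then $[F_j]=1+k_j$ and $|k_j(\omega,\omega')|^2\le\kappa_j(\omega)\kappa_j(\omega')$. The imaginary part of (2.1) gives
$$\kappa_0(u)\,{\rm Im}\,u={\rm Im}\,v-{\rm Im}\,z,\qquad\kappa_1(v)\,{\rm Im}\,v={\rm Im}\,u-{\rm Im}\,z ,\tag{2.4}$$
and hence
$$\kappa_0(u)\,\kappa_1(v)<1 .\tag{2.5}$$
It follows that (2.1) has only one solution $(u,v)\in\mathbb C_+^2$ for a given $z\in\mathbb C_+$. Indeed, subtracting the equations for two different solutions would give $k_0k_1=1$.

In the same way, subtracting (2.1) at $z$ and $w$ gives $k_0[u]=[v]-1$ and $k_1[v]=[u]-1$. Thus $[F]=[u][v](1-k_0k_1)$, and
$$C^{\rm rot}=\partial_z\partial_w\sum_{j\ge1}\frac1j\,k_0(u(z),u(w))^j\,k_1(v(z),v(w))^j .\tag{2.6}$$
By (2.2) and (2.6), both parts of $C$ are positive superpositions of kernels $q'(z)q'(w)$ with $q(\bar z)=\overline{q(z)}$.

## 3. The case $H_0=0$ and the comparison of kernels

By Appendix A, $\Lambda$ may be computed on the finite sums
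$$f_c(x)=2\,{\rm Re}\sum_l\frac{c_l}{z_l-x},\qquad z_l\in\mathbb C_+ .$$
A term $q'(z)q'(w)$ of $C$ contributes $\big(2\,{\rm Re}\sum_lc_lq'(z_l)\big)^2$ to ${\rm var}(f_c)$.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb C_+,dA)$ onto its analytic functions. Its kernel is
$$L(z,w)=-\frac1{\pi(z-\bar w)^2}.$$
For any kernel put $X[c]=\sum c_l\bar c_{l'}X(z_l,z_{l'})$. A residue calculation gives
$$D(f_c)=2\pi L[c].\tag{3.1}$$
The function $h_c=\sum\bar c_lL(\cdot,z_l)$ satisfies $\|h_c\|^2=L[c]$, and $\langle g,h_c\rangle=\sum c_lg(z_l)$ for analytic $g\in L^2$.

**Lemma 5.** *Suppose that $q_1'(z)q_1'(w),\dots,q_p'(z)q_p'(w)$ are among the terms of $C$. If $g=\sum\alpha_jq_j$ with $\alpha$ a real unit vector, then*
$$\Lambda\ge\frac2\pi\int_{\mathbb C_+}|g'|^2\,dA .$$

*Proof.* By Cauchy–Schwarz, ${\rm var}(f_c)\ge(2\,{\rm Re}\sum c_lg'(z_l))^2$. Multiplying $c$ by a phase does not change $L[c]$. Hence $4|\sum c_lg'(z_l)|^2\le2\pi\Lambda\|h_c\|^2$ for all $c$. By the Riesz representation theorem, $\|g'\|^2\le\pi\Lambda/2$. ∎

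For $H_0=0$ we have $C=C_1$. As $\xi$ maps $\mathbb C_+$ onto the lower half-disc, the functions $e_j=\sqrt{2/(\pi j)}\,(\xi^j)'$ are orthonormal for the real scalar product ${\rm Re}\langle\cdot,\cdot\rangle$. Bessel's inequality gives
$${\rm var}(f_c)=2\pi\sum_j({\rm Re}\langle e_j,h_c\rangle)^2\le2\pi L[c].\tag{3.2}$$
Together with Lemma 5 for $g=\xi$, this is the classical value $\Lambda=1$.

We return to general $H_0$. For an analytic map $q$ with values in $\mathbb C_+$, put
$$L_q(z,w)=q'(z)\overline{q'(w)}\,L(q(z),q(w)),$$
so that
$$\frac1\pi\partial_z\partial_{\bar w}\log[q](z,\bar w)=L-L_q .\tag{3.3}$$
The positive kernel $K(z,w)=C^{\rm rot}(z,\bar w)/\pi$ is therefore
$$K=L-L_u-L_v+L_F .\tag{3.4}$$

Since $(2\,{\rm Re}\,y)^2\le4|y|^2$, the contribution of $C^{\rm rot}$ to ${\rm var}(f_c)$ is at most $4\pi K[c]$. That of $C^{\rm eig}$ is at most $2\pi L_v[c]$, by (3.2) with the points $v(z_l)$ and the coefficients $c_lv'(z_l)$. Let $\|X\|$ be the least $t$ such that $X[c]\le tL[c]$ for all $c$. We have shown that
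$$\Lambda\le\|2K+L_v\|,\tag{3.5}$$
and that $\Lambda\le2\|K\|$ in the setting of Theorem 4.

To estimate these norms we shall cut the half-plane into pieces. For bounded $h$ of compact support in $\mathbb C_+$, put
$$X(h)=\iint\overline{h(z)}X(z,w)h(w)\,dA\,dA .$$
If $X$ is positive and analytic in $z,\bar w$, then
$$\|X\|=\sup_hX(h)/\|h\|^2 .\tag{3.6}$$
Indeed, $X[c]\le tL[c]$ for all $c$ gives $X(h)\le t\|\Pi h\|^2$. Conversely, suppose the supremum is $t<\infty$. Then $X$ is a bounded self-adjoint operator whose range consists of analytic functions, so $X=\Pi X\Pi\le t\Pi$. Testing on averages over small discs gives $X[c]\le tL[c]$.

Finally, let
$$(q_*h)(\omega)=\sum_{q(z)=\omega}\frac{h(z)}{q'(z)} .$$
This is the adjoint of $g\mapsto(g\circ q)q'$. A change of variables and Cauchy–Schwarz give
$$L_q(h)=\|\Pi q_*h\|^2,\qquad\|q_*h\|^2\le p\,\|h\|^2,\tag{3.7}$$
the latter whenever $q$ is at most $p$-to-one on $\{h\ne0\}$.

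By duality, $\|L_{F_0}\|$ is the number $\nu$ of (1.4). It is at least 1, because $L_{F_0}(iy,iy)/L(iy,iy)\to1$ as $y\to\infty$. Substituting $u$ in $L_{F_0}\le\nu L$, we get
$$L_F\le\nu L_u\tag{3.8}$$
as quadratic forms.

## 4. Potentials whose spectrum is repeated $n$ times

Fix $a>0$. Let $M$ be any polynomial which is positive on $\mathbb R$ and gives (1.1) mass one. Take for $V'$ the polynomial part of $M(z)\sqrt{z^2-4a^2}$. Then
$$V'-2G_1=M\sqrt{z^2-4a^2}.$$
On the real axis, the real part of the right side vanishes on the cut and has the sign of $x$ outside it. So $V$ is regular one-cut, of degree $\deg M+2$, with equilibrium measure (1.1).

Taking $M=p^2+\varepsilon$ and using the Weierstrass theorem, we can approach weakly *any* probability measure on $[-2a,2a]$. Along such a sequence $u$ and $v$ are locally bounded, because $u-z=F_1(v)-v$ and $v-z=F_0(u)-u$. By uniqueness they converge to the solution of the limiting equations (2.1).

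Hence $C$ converges to the kernel (2.3) built from the limiting measure and *the same $a$*. Each ratio ${\rm var}(f_c)/D(f_c)$ converges too. A lower bound for the limiting kernel is thus a lower bound for $\sup_V\Lambda$.

**The main example.** Let $\mu_1\to\delta_0$. Explicitly, one may take
$$M(x)\propto\Big(1-\frac{x^2}{4a^2}\Big)^{2r}+\frac1r,\qquad r\to\infty .$$
Then $u\to z$, $v\to F_0$ and $k_1\to0$, so
$$C(z,w)\longrightarrow F_0'(z)F_0'(w)\,C_1(F_0(z),F_0(w)).\tag{4.1}$$
If $\mu_0$ consists of $n$ atoms, $\xi\circ F_0$ covers a half-disc $n$ times. Lemma 5 gives
$$\sup_V\Lambda\ge\frac2\pi\int_{\mathbb C_+}|(\xi\circ F_0)'|^2dA=n .$$
This uses only even potentials, and $a$ may be as small as we wish.

For general $\mu_0$ we then let $a\to\infty$ in (4.1). From
$$C_1(z,w)=\frac1{2(z-w)^2}\Big(\frac{zw-4a^2}{\sqrt{z^2-4a^2}\sqrt{w^2-4a^2}}-1\Big)$$
we see that $C_1(z,w)\to0$ and $C_1(z,\bar w)\to\pi L(z,w)$ for $z,w\in\mathbb C_+$. Hence ${\rm var}(f_c)\to2\pi L_{F_0}[c]$, and $\sup_V\Lambda\ge\|L_{F_0}\|=\nu$.

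**Two levels.** Take $\mu_0=\frac12(\delta_1+\delta_{-1})$, which is the first example of ref. [1]. Let $a=\frac12$ and $\mu_1\to\mu_0$. In the limit $\sigma_0=\sigma_1=\delta_0$ and $u=v=\omega$, where $z=\omega+1/\omega$ and $|\omega|>1$.

The first term of (2.6) has $q_1=\omega^{-2}$. The second term of $C^{\rm eig}$ has
$$q_2=\frac{\xi(\omega)^2}{\sqrt2}=\frac{\omega^{-2}}{4\sqrt2}+O(\omega^{-4}).$$
A suitable real unit combination is $g=\sum g_j\omega^{-j}$, with real coefficients and $g_2^2=33/32$. Lemma 5 gives
$$\sup_V\Lambda\ge\sum_j jg_j^2\ge33/16 .$$
If the eigenvalues of $\varphi$ are frozen at $\pm1$, the choice $g=q_1$ gives $\Lambda\ge2$. This proves the lower bounds in Theorems 1 and 4.

## 5. Upper bound with the eigenvalues of $\varphi$ frozen

The last three terms of (3.4) can have arbitrarily large norms, since $u,v,F$ can cover a region many times. We show that $v$ does so only where $\kappa_1$ is small, and that $L_F-L_v$ has a correspondingly small upper bound there.

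The first lemma rests on Littlewood's inequality at a boundary point [15]. The second is a Grunsky inequality in the form of Bergman and Schiffer [16].

**Lemma 6.** *For $\omega\in\mathbb C_+$ we have $\mathcal N_v(\omega)\le\mathcal N_{F_0}(F_1(\omega))$. If $\sigma_1\ne0$, then also*
$$\mathcal N_v(\omega)<1+\frac1{\kappa_1(\omega)} .$$

*Proof.* Let $z_1,\dots,z_p$ be distinct solutions of $v(z)=\omega$, and put $\zeta=F_1(\omega)$. By (2.1), the points $u_l=u(z_l)=z_l+\zeta-\omega$ are distinct solutions of $F_0(u)=\zeta$. This proves the first bound.

By the Schwarz lemma,
$$\Big|\frac{F_0(iy)-\zeta}{F_0(iy)-\bar\zeta}\Big|\le\prod_l\Big|\frac{iy-u_l}{iy-\bar u_l}\Big| .$$
Comparing the terms of order $1/y$ as $y\to\infty$, we find
$$\sum_l{\rm Im}\,u_l\le{\rm Im}\,\zeta=(1+\kappa_1(\omega))\,{\rm Im}\,\omega .$$
By (2.4), each term on the left exceeds $\kappa_1(\omega)\,{\rm Im}\,\omega$. ∎

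Let $\Omega_\tau=\{\omega\in\mathbb C_+:\kappa_1(\omega)<\tau\}$ and $S(\omega)=\int d\sigma_1(t)/(\omega-t)$. On $\Omega_1$ define the positive kernels
$$E_j(\omega,\omega')=\frac1{\pi j}\,\partial_\omega\partial_{\bar\omega'}\,k_1(\omega,\bar\omega')^j,\qquad E=\sum_{j\ge2}E_j .$$

**Lemma 7.** *If $0<\tau\le1$ and $\psi\in L^2$ has compact support in $\Omega_\tau$, then*
$$E(\psi)\le\tau^2\|(1-\Pi)\psi\|^2 .$$

*Proof.* The function $Z(\omega)=\omega+S(\omega)/\tau$ has $[Z]=1-k_1/\tau$. It is therefore injective on $\Omega_\tau$ and maps it into $\mathbb C_+$. By (3.3) and (3.7),
$$\sum_{j\ge1}\tau^{-j}E_j(\psi)=L_Z(\psi)-L(\psi)\le\|\psi\|^2-\|\Pi\psi\|^2 .$$
The left side is at least $\tau^{-2}E(\psi)$. ∎

Put
$$U_0=\{z\in\mathbb C_+:\kappa_0(u(z))<1\},\qquad U_1=\{z\in\mathbb C_+:\kappa_1(v(z))<1\}.$$
Let $h$ have compact support in $U_1$, and let $\psi=v_*h$. Applying (3.3) to $[F_1]=1+k_1$ gives
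$$L_F(h)-L_v(h)=\sum_{j\ge1}(-1)^jE_j(\psi)\le E(\psi)-E_1(\psi).\tag{5.1}$$
The negative sign of the term $j=1$ is essential. The remaining terms are of order $\kappa_1^2$, which is enough to offset a multiplicity $1/\kappa_1$.

To see this, assume $\sigma_1\ne0$, since otherwise $E=0$. Lemma 7 shows that $E$ defines a bounded positive operator on $L^2(\Omega_1)$. Its square root $A$ satisfies $\|1_{\Omega_\tau}A\|=\|A1_{\Omega_\tau}\|\le\tau$ in operator norm. Lemma 6 implies $\mathcal N_v\le1+\sum_{l\ge1}1_{\Omega_{1/l}}$. For a unit vector $y$ we thus have
$$|\langle A\psi,y\rangle|^2=|\langle h,((Ay)\circ v)\,v'\rangle|^2\le\|h\|^2\int_{\Omega_1}\mathcal N_v|Ay|^2dA\le\Big(1+\sum_{l\ge1}\frac1{l^2}\Big)\|h\|^2 .$$
So $E(\psi)\le(1+\pi^2/6)\|h\|^2$. Inserting (5.1) in (3.4) and dropping $-L_u$, we obtain
$$K(h)+E_1(v_*h)\le b\,\|h\|^2,\qquad b=2+\frac{\pi^2}6 .\tag{5.2}$$
Exchanging the roles of $\mu_0$ and $\mu_1$ gives $K(h)\le b\|h\|^2$ for $h$ supported in $U_0$.

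Now let $h$ be arbitrary. Let $h_1$ be its restriction to $\{\kappa_1(v)\le\kappa_0(u)\}$, and let $h_0=h-h_1$. By (2.5), $h_j$ has compact support in $U_j$. Since $K$ is positive,
$$K(h)\le2K(h_0)+2K(h_1)\le2b\|h\|^2 .$$
Therefore
$$\|K\|\le4+\frac{\pi^2}3<7.3 .\tag{5.3}$$
Theorem 4 follows from $\Lambda\le2\|K\|$.

## 6. Upper bound with given $H_0$ and arbitrary $V$

**General spectrum.** The map $v$ is injective on $U_0$. Indeed, if $v(z)=v(w)$ there, then $F_0(u(z))=F_0(u(w))$. Since $[F_0]=1+k_0\ne0$ at these points, $u(z)=u(w)$, and (2.1) gives $z=w$. Likewise $u$ is injective on $U_1$.

With the splitting just used, (3.7) gives $L_v(h_0)\le\|h_0\|^2$. From $K\ge0$, (3.4) and (3.8),
$$L_v(h_1)\le L(h_1)+(\nu-1)L_u(h_1)\le\nu\|h_1\|^2 .$$
Hence
$$L_v(h)\le(\|h_0\|+\sqrt\nu\,\|h_1\|)^2\le(\nu+1)\|h\|^2 .$$
By (3.5) and (5.3), $\Lambda\le\nu+16$.

**A spectrum of $n\ge32$ levels.** Here we must absorb $2K$ without any loss. By Lemma 6, $\|v_*h\|^2\le n\|h\|^2$. Write
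$$L_v(h)=\|v_*h\|^2-Q(h),\qquad Q(h)=\|(1-\Pi)v_*h\|^2 .$$
The forms $K$, $L_v$ and $Q$ are bounded, and we extend them to all of $L^2$.

This time we split $h=h_1+h_2$ according to whether $\kappa_1(v)<\frac14$ or $\kappa_1(v)\ge\frac14$. The functions $\psi_j=v_*h_j$ live on disjoint sets.

Suppose first that $h_1$ has compact support in $v^{-1}(\Omega_{1/4})$. By (3.4) and (3.8),
$$K(h_1)\le\|h_1\|^2-\frac1nL_v(h_1)+\Big(1-\frac1n\Big)\big(L_F(h_1)-L_v(h_1)\big).$$
The last difference is at most $Q(h_1)/16$, by (5.1) and Lemma 7. As $\frac1n+\frac1{16}\le\frac3{32}$, we get
$$K(h_1)\le\|h_1\|^2-\frac1n\|\psi_1\|^2+\frac3{32}Q(h_1).\tag{6.1}$$
By continuity this holds without compactness of the support.

Where $h_2$ lives, Lemma 6 shows that $v$ is at most 4-to-one. So
$$Q(h_2)\le\|\psi_2\|^2\le4\|h_2\|^2 .\tag{6.2}$$
Since $K$ and $Q$ are positive forms,
$$2K(h)\le6K(h_1)+3K(h_2),\qquad Q(h)\ge\frac9{16}Q(h_1)-\frac97Q(h_2).$$
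We combine these inequalities with (6.1), (6.2) and (5.3). The terms in $Q(h_1)$ cancel, leaving
$$\begin{aligned}
2K(h)+L_v(h)&\le6\|h_1\|^2+\Big(1-\frac6n\Big)\|\psi_1\|^2+3K(h_2)+\frac{16}7\|\psi_2\|^2\\
&\le n\|h_1\|^2+\Big(21.9+\frac{64}7\Big)\|h_2\|^2 .
\end{aligned}$$
The last coefficient is less than 32. Thus $\Lambda\le n$ by (3.5), and Theorem 1 is proved.

## 7. Given $V$ and arbitrary $H_0$

**Lower bound.** Lemma 5 with $g=\xi\circ v$ gives
$$\Lambda\ge\frac2\pi\int_{\mathbb C_+}\mathcal N_v|\xi'|^2dA .\tag{7.1}$$
Take $\mu_0=\frac1n\sum_{l=1}^n\delta_{lT}$ with $n\ge2$, and let $T\to\infty$. Fix $\omega\in\Omega_{1/(n-1)}$ and put $\zeta=F_1(\omega)$.

Since $G_0(lT+y)\to1/(ny)$, Hurwitz's theorem provides $n$ solutions $u_l=lT+\zeta/n+o(1)$ of $F_0(u)=\zeta$. The points $z_l=u_l+\omega-\zeta$ satisfy
$${\rm Im}\,z_l\longrightarrow\frac{{\rm Im}\,\omega}n\big(1-(n-1)\kappa_1(\omega)\big)>0 .$$
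By uniqueness in (2.1), $v(z_l)=\omega$. Hence $\mathcal N_v(\omega)\ge n$ for large $T$.

The set $\Omega_{1/(n-1)}$ contains all $\omega\in\mathbb C_+$ with $|\omega|>2a+s\sqrt n$, and $|\xi'|\sim a/|\omega|^2$ at infinity. Fatou's lemma in (7.1) therefore gives
$$\sup_{\mu_0}\Lambda\ge(1+o(1))\,\frac{na^2}{(2a+s\sqrt n)^2}\qquad(n\to\infty).$$
The right side tends to $a^2/s^2$.

**Upper bound.** By scaling we take $a=1$, so that $s\le2$. All constants below are absolute. The contribution of $C^{\rm rot}$ to $\Lambda$ is at most $15\le60/s^2$.

The contribution of $C^{\rm eig}$ to ${\rm var}(f_c)$ is at most
$$4\sum_j\frac1j\Big|\sum_lc_l(\xi^j\circ v)'(z_l)\Big|^2=4\sup_g\Big|\sum_lc_l(g\circ v)'(z_l)\Big|^2\le4L[c]\,\sup_g\int_{\mathbb C_+}\mathcal N_v|g'|^2dA ,$$
where $g=\sum_{j\ge1}g_j\xi^j$ and $\sum j|g_j|^2\le1$. It remains to show that the last integral is $O(s^{-2})$.

Since $\kappa_1(\omega)\ge s^2/(|\omega|+2)^2$, Lemma 6 gives
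$$\mathcal N_v(\omega)\le2(|\omega|+2)^2/s^2 .\tag{7.2}$$
As $\int|g'|^2dA\le\pi$, the region $|\omega|\le4$ contributes at most $72\pi/s^2$.

The region $|\omega|>4$ lies in $\Omega_1$, and there
$$g'(\omega)=g_1s^{-2}S'(\omega)+O(|\omega|^{-3}).$$
The remainder contributes $O(s^{-2})$ by (7.2). For the main term (7.2) would give a divergent integral, and we use (5.2) instead. By Cauchy–Schwarz,
$$E_1(\psi)=\frac1\pi\int\big|\langle\psi,(\,\cdot-t)^{-2}\rangle\big|^2d\sigma_1(t)\ge\frac{|\langle\psi,S'\rangle|^2}{\pi s^2}.$$
Thus $|\langle h,(S\circ v)'\rangle|^2\le\pi bs^2\|h\|^2$ for all $h$ supported in $U_1$. This means that
$$\int_{\Omega_1}\mathcal N_v|S'|^2dA\le\pi bs^2 .$$
So the main term also contributes $O(s^{-2})$, and Theorem 2 is proved. Corollary 3 follows from the estimates of $a^2/s^2$ in Appendix B.

## 8. Discussion

The examples do not contradict the law (1.2) for a fixed model at a fixed bulk energy. They show that it cannot be strengthened to a bound on the fluctuations which is uniform in both $H_0$ and $V$, even up to a constant factor. We add three remarks.

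(1) The source of the excess is visible in (4.1). If $x_1(t),\dots,x_n(t)$ solve $F_0(x)=t$, then $F_0'(z)/(F_0(z)-t)$ equals $\sum_l1/(z-x_l(t))$ up to a term independent of $t$. So (4.1) is exactly the two-point function of $n$ synchronized images of the spectrum of $\varphi$. Theorems 2 and 4 show that both features of the construction are necessary for a large ratio. The eigenvalues of $\varphi$ must fluctuate, and most of them must occupy a small part of their support.

(2) The second example of ref. [1] has levels spread uniformly over an interval. Its $G_0$ is injective on $\mathbb C_+$, so $\nu=1$. Then (3.4) and (3.8) give $K\le L-L_v$, and (3.5) gives $\Lambda\le2$ for every regular one-cut $V$. By contrast, $n$ equally spaced levels of equal weight in the same interval give $\sup_V\Lambda\ge n$, although their distribution tends to the uniform one.

(3) We have not determined $\sup_V\Lambda$ exactly for $2\le n\le31$, nor the best constants in Theorems 2 and 4. All our statements concern the limit $N\to\infty$.

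## Appendix A: Test functions

Choose $J$ so large that its interior contains the sum of $[-2a,2a]$ and the spectrum of $H_0$ for all $N$. For Theorem 4, use the spectrum of $B$ in place of $[-2a,2a]$. Since $u,v\sim z$ at infinity, we may enlarge $J$ so that the series for $C^{\rm rot}$ and $C^{\rm eig}$ are analytic on $(\mathbb C\setminus J)^2$.

If $f$ is polynomial near $J$, results (ii) and (iii) of Section 2 give
$${\rm var}(f)=\frac1{(2\pi i)^2}\oint\!\!\oint f(z)f(w)\,C(z,w)\,dz\,dw ,\tag{A.1}$$
with contours around $J$. We use (A.1) to define ${\rm var}(f_c)$. Taking residues gives the rule stated in Section 3.

The form (A.1) is continuous under uniform convergence in a complex neighbourhood of $J$, and $D$ is continuous on the Sobolev space $H^1(\mathbb R)$. It is therefore enough to approximate each class of functions by the other in both senses.

Given $f_c$, Runge's theorem provides polynomials $p_k\to f_c$ uniformly on a thin rectangle around $J$. Let $\chi$ be a smooth cutoff equal to 1 near $J$ and supported inside the rectangle. Let $\chi_k$ be a smooth cutoff at distance $k$. Then $\chi_kf_c+\chi(p_k-f_c)$ is the required approximation.

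Conversely, let $f\in C_c^\infty$ equal a polynomial of degree at most $p$ near $J$, with $p\ge2$. With an even cutoff $\chi$ equal to 1 near zero, put
$$\tilde f(x+iy)=\chi(y)\sum_{k\le p}f^{(k)}(x)\frac{(iy)^k}{k!}.$$
Then $\bar\partial\tilde f$ is $O(|y|^p)$ and vanishes near $J$. The Cauchy–Pompeiu integral
$$f(x)=-\frac1\pi\int\frac{\bar\partial\tilde f(z)}{z-x}\,dA(z)$$
converges in both senses. Its Riemann sums, taken symmetrically about the real axis, are functions $f_c$.

## Appendix B: The ratio $a^2/s^2$

We take $a=1$ and put $x=2\cos\theta$.

**Degree at most $d$.** Under $\mu_1$, the angle $\theta\in[0,\pi]$ has density $\frac2\pi M(2\cos\theta)\sin^2\theta$. This is a non-negative cosine polynomial of degree at most $d$, so it is bounded by $(2d+1)/\pi$.

By Chebyshev's inequality, $x$ lies within $2s$ of its mean with probability at least $\frac34$. The corresponding set of angles has length $O(\sqrt s)$, and length $O(s)$ if the mean is zero. Hence $s^{-2}=O(d^4)$ in general, and $s^{-2}=O(d^2)$ for even $V$.

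These orders are attained. For odd $r$ and sufficiently small $\varepsilon>0$, take
$$M\propto\Big(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\Big)^8+\varepsilon\qquad\text{or}\qquad M\propto\Big(\frac{\cos r\theta}{\cos\theta}\Big)^4+\varepsilon .$$
Both are polynomials in $x$ of degree $4(r-1)$, positive on $\mathbb R$, and the second is even. By Section 4 they define regular one-cut potentials of degree $4r-2$.

The first quotient is $O(\min(r,1/\theta))$ and is comparable to $r$ for $\theta\le1/r$. Before normalization the measure thus has mass of order $r^5$, and the integral of $(2-x)^2$ is $O(r)$. So $s^2=O(r^{-4})$.

For the second quotient, the same estimates around $\theta=\pi/2$ give a mass of order $r^3$ and an integral of $x^2$ which is $O(r)$. So $s^2=O(r^{-2})$.

**Convex potentials.** Write $G_1=\xi+\gamma_2\xi^2+\gamma_3\xi^3+\cdots$ and set $\gamma_1=1$. Expansion at infinity gives $s^2=1+\gamma_3-\gamma_2^2$.

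On the cut $V'=2\sum\gamma_k\cos k\theta$, so $V''\sin\theta=\sum k\gamma_k\sin k\theta$. If $V$ is convex, $\frac2\pi V''\sin^2\theta\,d\theta$ is thus a probability measure. Denoting its expectation by $\mathbb E$, we have $k\gamma_k=\mathbb E[\sin k\theta/\sin\theta]$. Therefore
$$s^2=\frac23+\frac43\,\mathbb E\cos^2\theta-(\mathbb E\cos\theta)^2\ge\frac23 .$$
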